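# BARRIER ESTIMATION BEYOND THE INVERSE GAUSSIAN MODEL: STABILITY AND NEARLY PARAMETRIC RATES WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inverse Gaussian variable is the time at which a Brownian motion meets a straight line. Every law on the positive half-line arises in the same way from a unique barrier. This paper studies the recovery of that barrier on a finite horizon, with no smoothness assumption. We first prove a stability inequality valid for all pairs of laws. Up to the square root of a logarithm, the joint law of passage time and passage position is Lipschitz in the $p$-variation of the distribution function of the time, for every $p<2$. Joint laws are compared in a parabolic Kantorovich distance, and the inequality fails at $p=2$. We then show that the minimax risk for estimating this joint law from $n$ independent durations, over all distributions, is of exact order $n^{-1/2}\log n$. For distributions without atoms, the same upper bound holds for the barrier itself, in absolute error integrated against the duration law. No bandwidth has to be selected.

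**Key words:** Inverse Gaussian distribution, Reciprocal inverse Gaussian kernel, Inverse first-passage problem, Duration model, $p$-variation, Minimax rate.

**JEL Classification:** C14, C41. **MSC 2020:** 62G05, 60J65, 60G40.

## 1 Introduction

This paper deals with nonparametric inference from positive data. SCAILLET (2004) has shown how inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) densities can serve as kernels for estimating a smooth density on the half-line, with duration models in economics and biology among the intended uses. The error of such estimators is of order $n^{-2/5}$ under two derivatives. Without some condition of this kind, no density estimator has any guaranteed rate (DEVROYE (1983)).

In duration analysis the IG law is also a structural model. It describes the moment when a latent Brownian motion reaches a linear threshold, and its parameters are read off the line (LANCASTER (1972), LEE and WHITMORE (2006)). If the line is replaced by an arbitrary barrier, one obtains every law on the half-line exactly once. The barrier is thus the nonparametric counterpart of the IG parameters. Here we ask whether it behaves like a density, which needs smoothness, or like a distribution function, which does not.

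Finding the barrier from the law is the inverse first-passage problem, which ZUCCA and SACERDOTE (2009) attribute to Shiryaev. Existence goes back to ANULOVA (1980). Uniqueness is due to CHEN, CHENG, CHADAM and SAUNDERS (2011) for continuous laws and to EKSTRÖM and JANSON (2016) in general. The optimal stopping formula of the latter authors controls the law of the surviving paths. Convergence of approximations is examined by ZUCCA and SACERDOTE (2009) and POTIRON (2021), and regularity by CHEN, CHADAM and SAUNDERS (2021). The closest statistical work is GÜR and PÖTZELBERGER (2021), who solve an empirical Volterra equation and obtain consistency and a bound on the rate for regular boundaries. To our knowledge, neither a modulus of continuity nor a statistical rate for the barrier has been published without regularity assumptions.

We obtain both on any finite horizon. The error of our estimators is at most a universal constant times $n^{-1/2}\log n$. For the joint law of passage time and position this holds for every distribution, and is minimax optimal in the distance defined below. For the barrier it holds in a weighted $L_1$ sense for every distribution without atoms. The distribution may be singular, and the barrier may be discontinuous or infinite in places. In these terms, dropping the IG assumption altogether costs at most one logarithm.

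The proofs rest on two facts. The derivative of the solution with respect to the duration law is controlled by a random walk reflected at the barrier. Moreover, at the time it is hit, any barrier lies within order $1/\lambda$ of an envelope of straight lines of slope $\lambda$.

Section 2 presents the stability inequality and the estimators, including one based on the RIG kernel. Section 3 gives lower bounds, and Section 4 concludes. Proofs are collected in an appendix.

## 2 Barrier estimators

We fix a horizon, record longer durations as equal to it, and rescale it to one. Let $\mathcal P$ be the set of all distributions on $(0,1]$. We identify a distribution with its distribution function, and write $F\{t\}$ for its mass at $t$. We call $F$ *continuous* if it has no atom in $(0,1)$. An atom at 1, which represents censoring, is always allowed.

Let $W$ be a standard Brownian motion. We use the following result of EKSTRÖM and JANSON (2016, Theorems 2.3 and 2.5). For each law $F$ on $(0,\infty]$ there is a unique lower semicontinuous $g_F:[0,\infty)\to[-\infty,\infty]$, with $g_F(0)=0$ and staying at $-\infty$ once there, such that

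$$\tau_F=\inf\{t>0:W_t\ge g_F(t)\}$$

has law $F$. The value $g_F(t)$ depends only on the restriction of $F$ to $[0,t]$, so censoring does not alter the barrier before the horizon. The line $\alpha-\nu t$, $t>0$, with $\alpha,\nu>0$, gives the $IG(\alpha/\nu,\alpha^2)$ law.

Let $\mu_F$ be the joint law of $(\tau_F,W_{\tau_F})$. Only its first coordinate is observable. We compare joint laws through the Kantorovich distance suited to Brownian scaling,

$$D(\mu,\mu')=\inf E\big[\,|T-T'|^{1/2}+|Z-Z'|\,\big],$$

where the infimum is over couplings of $(T,Z)\sim\mu$ and $(T',Z')\sim\mu'$. The $p$-variation of a function $h$ on $[0,1]$ is

$$\|h\|_{[p]}=\sup_{0\le t_0<\dots<t_m\le1}\Big(\sum_i|h(t_i)-h(t_{i-1})|^p\Big)^{1/p}.$$

Its use for statistical functionals was promoted by DUDLEY (1992). We write $F\wedge G$ for the largest measure below both $F$ and $G$. Finally we put $\omega(\varepsilon)=\varepsilon\sqrt{\log(e+1/\varepsilon)}$, which is increasing and concave. The letters $c$ and $C$ denote positive universal constants.

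The first proposition is deterministic.

**Proposition 1 (Stability)**

*Let $1\le p<2$, $F,G\in\mathcal P$ and $\varepsilon=\|F-G\|_{[p]}$.*

*i) We have*

$$D(\mu_F,\mu_G)\le\frac{C}{2-p}\,\omega(\varepsilon).$$

*ii) If $F$ and $G$ are continuous, then also*

$$\int_{(0,1)}|g_F-g_G|\,d(F\wedge G)\le\frac{C}{2-p}\,\omega(\varepsilon).$$

The case $p=1$ is a robustness property: arbitrary contamination of a fraction $\varepsilon$ of the durations moves the solution by at most $C\omega(\varepsilon)$. Note also that

$$\|F-G\|_{[p]}\le2\|F-G\|_\infty^{1-1/p}.\tag{1}$$

The solution is therefore Hölder continuous in the Kolmogorov distance, with any exponent below $1/2$. In particular, replacing an arbitrary $F$ by $N$ equally weighted quantiles, at equally spaced levels, produces an error $O(N^{-1/2+\delta})$ in $D$ for every $\delta>0$.

Some weighting is unavoidable in ii). While survivors remain, the barrier equals $+\infty$ on any open interval without mass, and emptying a short interval hardly changes a continuous $F$.

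Let now $X_1,\dots,X_n$ be a random sample from $F$, with empirical distribution $F_n$. Our estimator of the joint law is $\hat\mu=\mu_{F_n}$. It is computed by the discrete scheme of ANULOVA (1980) and EKSTRÖM and JANSON (2016). Start from a unit mass at zero. Between two successive observed times, convolve the remaining mass with a centred Gaussian law whose variance is the elapsed time. At each observed time $t$, cut off the upper tail of mass $F_n\{t\}$. The pieces removed, marked with their times, form $\hat\mu$.

Let $\gamma_i$ be the centre of mass of the piece removed at $X_i$. For $t\in(0,1)$, we define $\hat g(t)$ as the average of $\gamma_i$ over the $\lceil\log n\rceil$ largest observations not exceeding $t$. We set $\hat g(t)=0$ if there are fewer such observations.

**Proposition 2 (Risk)**

*Let $n\ge2$.*

*i) For every $F\in\mathcal P$,*

$$E\,D(\hat\mu,\mu_F)\le C\,\frac{\log n}{\sqrt n}.$$

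*ii) For every continuous $F\in\mathcal P$,*

$$E\int_{(0,1)}|\hat g-g_F|\,dF\le C\,\frac{\log n}{\sqrt n}.$$

The constant does not depend on $F$. Poles at the origin, gaps and sparse regions need no special treatment. On a horizon $T$ both bounds are multiplied by $\sqrt T$.

Proposition 1 also applies to smoothed estimates. Suppose that we observe uncensored durations $X_i$ with a density $f$ on $(0,\infty)$, and let $F$ be the law of $\min(X_1,1)$. The RIG estimator of SCAILLET (2004) with bandwidth $b$ can be written

$$\hat f_{RIG}(x)=\frac1n\sum_{i=1}^n\frac1{\sqrt{2\pi bX_i}}\exp\Big(-\frac{(x-b-X_i)^2}{2bX_i}\Big).$$

Let $\hat F_b\in\mathcal P$ have this density on $(0,1)$ and its remaining mass at 1. Let $B(b)=\int_0^1|E\hat f_{RIG}-f|$ be the integrated absolute bias.

**Proposition 3 (RIG smoothing)**

*For each $\delta>0$ there is a constant $C_\delta$ such that, for all densities $f$, all $n$ and all $b>0$,*

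$$E\,D(\mu_{\hat F_b},\mu_F)+E\int_{(0,1)}|g_{\hat F_b}-g_F|\,d(\hat F_b\wedge F)\le C_\delta\big(n^{-1/2+\delta}+\omega(B(b))\big).$$

The stochastic term is free of $b$. The trade-off between bias and variance that governs density estimation disappears from this bound, and undersmoothing carries no penalty.

## 3 Lower bounds

In this section we examine how far these results can be improved. Infima are taken over all estimators.

**Proposition 4 (Lower bounds)**

*i) For all large $n$,*

$$\inf_{\tilde\mu}\sup_{F\in\mathcal P}E\,D(\tilde\mu,\mu_F)\ge c\,\frac{\log n}{\sqrt n}.$$

*ii) For $p\ge2$, the ratio $D(\mu_F,\mu_G)/\omega(\|F-G\|_{[p]})$ is unbounded over $F\ne G$ in $\mathcal P$.*

*iii) With the supremum restricted to censored IG laws,*

$$\inf_{\tilde g}\sup_F E\int_{(0,1)}|\tilde g-g_F|\,dF\ge\frac c{\sqrt n}.$$

Thus $\hat\mu$ attains the exact minimax order, and the range $p<2$ in Proposition 1 i) cannot be enlarged. Parts i) and ii) use only the time coordinate. In the worst case, the joint law with the latent position is therefore no harder to estimate in $D$ than its observable marginal. For the barrier itself, our upper and lower bounds differ by a factor $\log n$, and we do not determine the exact order.

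## 4 Concluding remarks

On a finite horizon, the first-passage interpretation of the IG law extends to all continuous duration laws at a logarithmic cost in weighted absolute error. Proposition 1 makes no reference to the sampling scheme. It yields a rate under dependence, grouping or random censoring as soon as the error of an estimator of $F$ is bounded in $p$-variation or in the uniform norm. We have not optimised the constants or studied finite sample performance by simulation.

## APPENDIX

We write $V(h)=\|h\|_{[1]}$, $V(h;I)$ for the variation on an interval $I$, and $\bar\Phi$ for the standard normal tail. We put $M(\zeta)=1+\sqrt{2\log(1/\zeta)}$.

### Preliminaries

Let $F\in\mathcal P$, $g=g_F$ and $\tau=\tau_F$.

**(P1) Passage position.** We have $W_s<g(s)$ for $0<s<\tau$, $W_\tau\ge g(\tau)$, and $EW_\tau^2\le1$. If $F$ is continuous, then $W_\tau=g(\tau)$ a.s. on $\{\tau<1\}$, so that $\int_{(0,1)}g^2dF\le1$. This is Theorem 8.1 of EKSTRÖM and JANSON (2016), applied after moving the mass at 1 to infinity.

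**(P2) Discretisation.** Lemma 6.1 of the same paper provides increasing finite sets $A_m$, eventually containing each atom of $F$, such that

$$\tau_m=1\wedge\min\{t\in A_m:W_t\ge g(t)\}\ \downarrow\ \tau\quad\text{a.s.}$$

The law $F^m$ of $\tau_m$ has finite support, $F^m\{1\}\ge F\{1\}$, and $\tau_m=\tau_{F^m}$ by uniqueness. Dominated convergence gives $D(\mu_{F^m},\mu_F)\to0$.

Moreover $F^m\to F$ uniformly. Indeed, fix $\delta>0$. For large $m$ we have $\tau_m=\tau$ whenever $\tau$ is an atom of mass above $\delta$. For small $h$, the rest of $F$ gives mass at most $2\delta$ to each interval of length $h$. Hence $P(\tau\le t<\tau_m)\le2\delta+P(\tau_m-\tau>h)$ for all $t$. By (1), $\|F^m-F\|_{[p]}\to0$ for $p>1$.

**(P3) Truncation.** For $0<\zeta<1$, define $F'\in\mathcal P$ by $F'=\min(F,1-\zeta)$ on $[0,1)$. Then $F'\{1\}\ge\zeta$ and $V(F-F')\le2\zeta$. Let $t^*=\inf\{t:F(t)\ge1-\zeta\}$. The two laws and the two barriers agree on $(0,t^*)$, and $F((t^*,1))\le\zeta$.

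The events $\{\tau_{F'}=t^*\}$ and $\{\tau_F=t^*\}$ are nested, and the first is not more probable than the second. Thus $\tau_F=\tau_{F'}$ a.s. on $\{\tau_{F'}\le t^*\}$, which has probability at least $1-\zeta$. By the Cauchy–Schwarz inequality, $D(\mu_F,\mu_{F'})\le C\sqrt\zeta$.

### Three lemmas

The first lemma bounds the expected number of near misses of a deterministic barrier.

**Lemma 1.** *Let $u>0$, let $0\le s_1<\dots<s_m$ have spacings at least $u$, and let $y_1,\dots,y_m$ be real. Put $A_i=\{W_{s_j}<y_j\text{ for all }j<i\}$. For every integer $k\ge1$,*

$$\sum_iP(A_i,\ W_{s_i}\ge y_i-k\sqrt u)\le Ck^2.$$

*Proof.* Let $S\le m$ be the supremum of the sum for $k=1$, over all $u$ and all configurations with at most $m$ times. For general $k$, split the indices into residue classes modulo $k^2$. Each class has spacings at least $k^2u$, and dropping the constraints from other classes enlarges $A_i$. The sum is therefore at most $k^2S$.

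For $i\ge2$ the event $A_i$ is determined at time $s_i-u$. Hence $P(A_i,\ W_{s_i-u}\ge y_i-k\sqrt u)$ is bounded by each of

$$2P(A_i,\ W_{s_i}\ge y_i-k\sqrt u)\qquad\text{and}\qquad P(A_i,\ W_{s_i}\ge y_i)/\bar\Phi(k).$$

The events in the second bound are disjoint. Decompose the sum defining $S$ according to whether $(y_i-W_{s_i-u})/\sqrt u$ is at most $k_0$, or lies in $(k,k+1]$ for some $k\ge k_0$. This gives

$$S\le1+\frac1{\bar\Phi(k_0)}+2S\sum_{k\ge k_0}(k+1)^2\bar\Phi(k-1).$$

For a large universal $k_0$ the last term is at most $S/2$. So $S\le C$. ∎

For $F$ with barrier $g$, define the envelope of lines of slope $\lambda$ and its gap by

$$a_\lambda(t)=\inf_{0\le s\le t}\{g(s)+\lambda(t-s)\},\qquad r_\lambda(t)=g(t)-a_\lambda(t)\ge0,\qquad 0\le t<1.$$

We set $a_\lambda(1)=r_\lambda(1)=0$. Note that $a_\lambda$ is nondecreasing in $\lambda$.

**Lemma 2.** *If $F\{1\}\ge\zeta>0$ and $\lambda\ge M(\zeta)$, then $-M(\zeta)\le a_\lambda\le\lambda$, $V(a_\lambda)\le4\lambda$, and*

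$$F(r_\lambda>z/\lambda)\le Ce^{-z},\qquad z>0.$$

*Proof.* For $0<t<1$ we have $\zeta\le P(W_t<g(t))$, so $g(t)\ge-M(\zeta)$. On $[0,1)$ the function $a_\lambda(t)-\lambda t$ is nonincreasing, starts at zero and stays above $-2\lambda$. Allowing for the jump at 1, we get the first two claims.

Put $u=\lambda^{-2}$ and $I_j=[ju,(j+1)u)\cap[0,1)$ for $j\ge0$. Discard the blocks on which $g\equiv+\infty$. In each remaining block choose $s_j$ with $y_j:=g(s_j)\le\inf_{I_j}g+\sqrt u$. Define

$$d_j=\lambda(y_j-W_{ju}),\qquad Y^j_v=\lambda(W_{ju+vu}-W_{ju})-v,\qquad \xi_j=\sup_{v\ge0}Y^j_v-\inf_{0\le v\le1}Y_v^j.$$

The process $Y^j$ is a Brownian motion with drift $-1$, independent of the past at time $ju$. Its supremum is exponential with rate 2, so $Ee^{\xi_j}\le C$ by Hölder's inequality.

Suppose $r_\lambda(\tau)>z/\lambda$. Then some $s<\tau$, lying in a retained block $I_j$, satisfies

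$$W_\tau>g(s)+\lambda(\tau-s)+z/\lambda.$$

Since $W_s\le g(s)$, we get $\xi_j>z$. Since $g(s)\ge y_j-1/\lambda$ and $s-ju\le u$, we also get $\xi_j>z+d_j-2$. Consequently

$$P(r_\lambda(\tau)>z/\lambda)\le Ce^{-z}\sum_jE[e^{-\max(d_j,0)};\tau>ju]\le Ce^{-z}\sum_{k\ge1}e^{-k}\sum_jP(\tau>ju,\ d_j\le k).$$

Each of the last probabilities is at most $2P(\tau>ju,\ W_{s_j}\ge y_j-k\sqrt u)$. On $\{\tau>ju\}$ we have $W_{s_i}<y_i$ for all retained $1\le i<j$. Lemma 1, applied separately to even and odd $j\ge1$, bounds the inner sum by $Ck^2$. ∎

We use two kinds of test function $\varphi(t,x)$.

- *Type I:* $|\varphi(t,x)-\varphi(s,y)|\le|t-s|^{1/2}+|x-y|$. By Kantorovich duality, $D(\mu,\mu')$ is the supremum of $\int\varphi\,d(\mu-\mu')$ over these functions. For this type we put $\beta=0$, and we take $\beta_\lambda=0$ below.
- *Type II:* $\varphi(t,x)=|x-\beta(t)|\,1\{t<1\}$, where $V(\beta)<\infty$ and $\beta(1)=0$.

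**Lemma 3.** *Let $F,G\in\mathcal P$ have finite supports, with union $\mathcal S\ni1$. Let $F_\theta=(1-\theta)F+\theta G$, with gaps $r^\theta_\lambda$, and let $\varphi$ be of either type. The map $\theta\mapsto\int\varphi\,d\mu_{F_\theta}$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, with*

$$\frac d{d\theta}\int\varphi\,d\mu_{F_\theta}=\int\psi\,d(G-F).$$

*Here $\psi$ depends on $\theta$ and has the following property. For every $\lambda\ge M(F_\theta\{1\})$ and every function $\beta_\lambda$ of bounded variation, there is a function $\psi_\lambda$ on $[0,1]$ such that*

$$V(\psi_\lambda)\le10\lambda+V(\beta_\lambda),\qquad|\psi-\psi_\lambda|\le2r_\lambda^\theta+\lambda^{-1}+|\beta-\beta_\lambda|\ \text{ on }\mathcal S.\tag{2}$$

*Proof.*

*1) Regularity in $\theta$.* Write $\mathcal S=\{t_1<\dots<t_N=1\}$ and $c_k=g_{F_\theta}(t_k)$ for $k<N$. Let $\tau,\tau'$ correspond to $\theta,\theta'$. Since half-lines are nested,

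$$P(\{\tau=t_k\}\triangle\{\tau'=t_k\})\le|F_\theta\{t_k\}-F_{\theta'}\{t_k\}|+2P(\{\tau\ge t_k\}\triangle\{\tau'\ge t_k\}).$$

Induction on $k$ gives $P(\tau\ne\tau')\to0$ as $\theta'\to\theta$, which proves continuity on $[0,1]$.

For $0<\theta<1$ the $c_k$ are finite. Let $v_k>0$ be the density of $W_{t_k}$ on $\{\tau\ge t_k\}$. For $\chi$ Lipschitz in $x$, the Markov property gives

$$\frac{\partial}{\partial c_k}E\chi(\tau,W_\tau)=v_k(c_k)\big(E_{k,c_k}\chi-\chi(t_k,c_k)\big).\tag{3}$$

Here $E_{k,x}\chi$ is the expectation of $\chi$ at the first passage strictly after $t_k$ of a motion started from $(t_k,x)$. These derivatives are continuous. The map from $(c_k)_{k<N}$ to the masses at $(t_k)_{k<N}$ has a triangular Jacobian with diagonal $-v_k(c_k)$. So the $c_k$ are continuously differentiable in $\theta$.

*2) The derivative.* Fix $\theta$. Introduce the auxiliary value $c_N=0$; all paths still stop at time 1. Put $H_N(x)=\varphi(1,x)$ and, with $Y=x+W_{t_k-t_{k-1}}$,

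$$H_{k-1}(x)=E\big[\varphi(t_k,Y)-\varphi(t_k,Y\wedge c_k)+H_k(Y\wedge c_k)\big].\tag{4}$$

Define $\psi(t_k)=\varphi(t_k,c_k)-H_k(c_k)$, so that $\psi(1)=0$. The bracket in (4) is continuous in $Y$. It equals $H_k(Y)$ below $c_k$, and $\varphi(t_k,Y)-\psi(t_k)$ above $c_k$. Backward induction shows that each $H_k$ is 1-Lipschitz, and that $H_k(x)=E_{k,x}(\varphi-\psi)$ for $k<N$.

Thus (3) vanishes for $\chi=\varphi-\psi$. With $\psi$ held fixed, $\int\varphi\,d\mu_{F_\theta}$ and $\int\psi\,dF_\theta$ have the same derivative at the given $\theta$. This is the stated formula.

*3) Reflection.* For $k<l$, consider the reflected walk

$$R_k=c_k,\qquad R_j=(R_{j-1}+W_{t_j}-W_{t_{j-1}})\wedge c_j.$$

The total amount by which it is pushed down up to step $l$ has mean $c_k-ER_l$. Iterating (4) therefore gives $|H_k(c_k)-EH_l(R_l)|\le c_k-ER_l$. Since $R_l\le c_l$, we also have $|H_l(c_l)-EH_l(R_l)|\le c_l-ER_l$. Furthermore

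$$ER_l=E\min_{k\le j\le l}(c_j+W_{t_l}-W_{t_j})\ge\min_{k\le j\le l}c_j-\sqrt{t_l-t_k}.$$

It follows that

$$|H_k(c_k)-H_l(c_l)|\le\Delta_{kl}:=c_k+c_l-2\min_{k\le j\le l}c_j+2\sqrt{t_l-t_k}.$$

Since $\Delta_{kl}\ge|c_k-c_l|+\sqrt{t_l-t_k}$, both types of test function satisfy

$$|\psi(t_k)-\psi(t_l)|\le2\Delta_{kl}+|\beta(t_k)-\beta(t_l)|.$$

*4) Approximation.* Let $a_\lambda$ be the envelope for $F_\theta$. We have $c_j=a_\lambda(t_j)+r^\theta_\lambda(t_j)\ge a_\lambda(t_j)$ for all $j\le N$. Hence

$$\Delta_{kl}\le r^\theta_\lambda(t_k)+r^\theta_\lambda(t_l)+V(a_\lambda;[t_k,t_l])+\lambda(t_l-t_k)+\lambda^{-1}.$$

Put $\rho=2r^\theta_\lambda+\lambda^{-1}+|\beta-\beta_\lambda|$ and $w(t)=2V(a_\lambda;[0,t])+2\lambda t+V(\beta_\lambda;[0,t])$. For $s,t\in\mathcal S$ we obtain

$$|\psi(s)-\psi(t)|\le\rho(s)+\rho(t)+|w(s)-w(t)|.$$

Following the extension formula of McSHANE (1934), set

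$$\psi_\lambda(t)=\min_{s\in\mathcal S}\{\psi(s)+\rho(s)+|w(t)-w(s)|\}.$$

Then $|\psi-\psi_\lambda|\le\rho$ on $\mathcal S$. Also $V(\psi_\lambda)\le w(1)\le10\lambda+V(\beta_\lambda)$ by Lemma 2. ∎

### Proof of Proposition 1

The case $p=1$ follows from $p=3/2$, so let $p>1$. Both left-hand sides are bounded by a universal constant, so we may assume $0<\varepsilon\le1/4$. Put $\ell=\log(1/\varepsilon)$ and $\lambda_j=2^jM(\varepsilon^2)$, which is of order $2^j\sqrt\ell$. Let $J\le C\ell$ be the first index with $\lambda_J\ge\varepsilon^{-2}$.

**1) Finite supports**

Let $F,G$ be any finitely supported laws with mass at least $\varepsilon^2$ at 1 and $\|F-G\|_{[p]}\le3\varepsilon$. Suppose that, for $j\le J$,

$$V(\beta_{\lambda_j})\le C\lambda_j,\qquad|\beta-\beta_{\lambda_j}|\le6\ell/\lambda_j.\tag{5}$$

We claim that

$$\Big|\int\varphi\,d(\mu_G-\mu_F)\Big|\le\frac{C}{2-p}\,\varepsilon\sqrt\ell.\tag{6}$$

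We need an inequality of the kind introduced by YOUNG (1936). If $|h|\le K$, then

$$\Big|\int h\,d(G-F)\Big|\le3\varepsilon\,(V(h)+2K)^{1-1/p}(2K)^{1/p}.\tag{7}$$

To see this, let $\nu(z)$ be the number of runs of consecutive points of $\mathcal S$ that make up $\{h>z\}$. Hölder's inequality gives $|(G-F)(h>z)|\le3\varepsilon\,\nu(z)^{1-1/p}$. Also $\int_{-K}^K\nu\le V(h)+2K$. Integrating in $z$ and applying Hölder's inequality again yields (7).

Fix $\theta$. Let $\mathcal B$ be the set where $r^\theta_{\lambda_j}>6\ell/\lambda_j$ for some $j\le J$. Lemma 2 gives $F_\theta(\mathcal B)\le C\varepsilon^5$. By (2), on $\mathcal S\setminus\mathcal B$ we have $|\psi-\psi_{\lambda_j}|\le19\ell/\lambda_j$.

Let $h_j$ be $\psi_{\lambda_{j+1}}-\psi_{\lambda_j}$ truncated at $\pm38\ell/\lambda_j$, and let $\tilde\psi=\psi_{\lambda_0}+\sum_{j<J}h_j$. Truncation does not increase variation, so (7) gives

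$$\Big|\int h_j\,d(G-F)\Big|\le C\varepsilon\sqrt\ell\;2^{-j(2/p-1)}.$$

Summation by parts gives $|\int\psi_{\lambda_0}d(G-F)|\le3\varepsilon V(\psi_{\lambda_0})\le C\varepsilon\sqrt\ell$. Hence $|\int\tilde\psi\,d(G-F)|\le C\varepsilon\sqrt\ell/(2-p)$.

On $\mathcal S\setminus\mathcal B$ we have $\tilde\psi=\psi_{\lambda_J}$. On all of $\mathcal S$ we have $|\psi-\tilde\psi|\le2r^\theta_{\lambda_0}+C\sqrt\ell$. Lemma 2 and Hölder's inequality give

$$\|\psi-\tilde\psi\|_{L_2(F_\theta)}\le C\ell\varepsilon^2+C\sqrt\ell\,F_\theta(\mathcal B)^{1/4}\le C\varepsilon\sqrt\ell.$$

As measures, $F\le F_\theta/(1-\theta)$ and $G\le F_\theta/\theta$. Therefore

$$\int|\psi-\tilde\psi|\,d(F+G)\le C\big(\theta^{-1/2}+(1-\theta)^{-1/2}\big)\varepsilon\sqrt\ell.$$

Integrating the derivative in Lemma 3 over $\theta$ proves (6).

**2) Joint laws**

Return to the original $F,G$, and apply (P3) with $\zeta=\varepsilon^2$. The truncated laws satisfy $\|F'-G'\|_{[p]}\le2\varepsilon$, and truncation changes each joint law by at most $C\varepsilon$ in $D$. Discretise $F'$ and $G'$ by (P2), apply (6) to all functions of type I, and pass to the limit. This proves i).

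**3) Barriers**

Let $a_\lambda$ be the envelopes for $F'$. Put

$$\beta_{\lambda_j}(t)=\min_{i\le j}\{a_{\lambda_i}(t)+6\ell/\lambda_i\}\quad(t<1),\qquad\beta_{\lambda_j}(1)=0,\qquad\beta=\beta_{\lambda_J}.$$

These functions are bounded in absolute value by $C\sqrt\ell$, and $\beta_{\lambda_j}(t)-\lambda_jt$ is nonincreasing on $[0,1)$. This gives the first half of (5). The second half holds because $a_\lambda$ is nondecreasing in $\lambda$.

By Lemma 2, $g_{F'}\le\beta\le g_{F'}+6\ell\varepsilon^2$ on $(0,1)$, outside a set of $F'$-mass at most $C\varepsilon^5$. With (P1) we deduce

$$\int_{(0,1)}|g_{F'}-\beta|\,dF'\le C\varepsilon.$$

Apply (6) to the discretised laws and to the type II function built from $\beta$. Since $\beta$ has countably many discontinuities and $F',G'$ are continuous, $\varphi(\tau_m,W_{\tau_m})\to\varphi(\tau,W_\tau)$ a.s. for both laws. Dominated convergence and (P1) give

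$$\int_{(0,1)}|g_{G'}-\beta|\,dG'\le C\varepsilon\sqrt\ell/(2-p).$$

By (P3), (P1) and the Cauchy–Schwarz inequality, removing the primes adds at most $C\varepsilon\sqrt\ell$ to each integral. The triangle inequality gives ii). ∎

### Proof of Proposition 2

**1) Reduction**

Write $X_i=Q(U_i)$, where $Q$ is the quantile function of $F$ and the $U_i$ are independent uniform variables. Apply (P3) with $\zeta=n^{-2}$. The samples from $F$ and $F'$ coincide with probability at least $1-1/n$. The loss in i) is bounded. For ii), we have $n^{-1}\sum\gamma_i^2\le1$ by (P1), so $|\hat g|\le\sqrt n$ and the loss is at most $1+\sqrt n$. Replacing $F$ by $F'$ therefore changes both risks by $O(n^{-1/2})$. We assume from now on that $F\{1\}\ge n^{-2}$.

**2) A bound for the uniform empirical measure**

Let $J=\lceil\log_2n\rceil$. Let $e_{jk}$, with $0\le j<J$ and $1\le k\le2^j$, be the orthonormal Haar functions. Put

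$$z_{jk}=\frac1n\sum_ie_{jk}(U_i),\qquad Z_j=\Big(2^{-j}\sum_kz_{jk}^6\Big)^{1/6}.$$

Rosenthal's inequality gives $Ez_{jk}^6\le C(n^{-3}+4^jn^{-5})$, so $EZ_j\le C/\sqrt n$. Let $N^*$ be the largest number of $U_i$ in a dyadic cell of length $2^{-J}$. Binomial tail bounds give $EN^*\le C\log n$.

Let $K,M\ge1$. Suppose that a function $h$ admits, for every $\lambda\ge M$, an approximation $h_\lambda$ with $V(h_\lambda)\le14\lambda$ and $\|h-h_\lambda\|_{L_2(0,1)}\le K/\lambda$. With $\lambda^*=M+\sqrt n$, we claim that

$$\Big|\frac1n\sum_ih(U_i)-\int_0^1h\Big|\le C\sum_{j<J}(K+M2^{-j/3})Z_j+CN^*\Big(\frac{\lambda^*}n+\frac K{\lambda^*}\Big)+\frac1n\sum_i|h-h_{\lambda^*}|(U_i).\tag{8}$$

At level $j$, the Haar coefficients of $h_\lambda$ have $\ell_1$ norm at most $14\lambda2^{-j/2}$. Those of $h-h_\lambda$ have $\ell_2$ norm at most $K/\lambda$. So the $q$-th largest absolute coefficient of $h$ at that level is at most $14\lambda2^{-j/2}/q+K/(\lambda\sqrt q)$. With $\lambda=M+(q2^j)^{1/4}$, this is at most

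$$CM2^{-j/2}q^{-1}+CK2^{-j/4}q^{-3/4}.$$

The $q$-th largest $|z_{jk}|$ is at most $(2^j/q)^{1/6}Z_j$. Multiplying and summing over $q\le2^j$ bounds the contribution of level $j$ by $C(K+M2^{-j/3})Z_j$. This accounts for $n^{-1}\sum_i\bar h(U_i)-\int h$, where the bar denotes averaging over cells of length $2^{-J}$. For the remainder, we have

$$\frac1n\sum_i|h-\bar h|(U_i)\le\frac1n\sum_i|h-h_{\lambda^*}|(U_i)+\frac{N^*}nV(h_{\lambda^*})+\frac{N^*2^J}n\|h-h_{\lambda^*}\|_{L_1}.$$

This proves (8). The inequality is deterministic, so $h$ may depend on the sample.

**3) Application of Lemma 3**

Fix the sample. Put $\Lambda=M(n^{-2})+\sqrt n$, and let $m\ge\Lambda^4$. Choose a finite subset of $(0,1]$ that contains 1 and all the $X_i$, and whose complementary open intervals have $F$-mass at most $1/m$. Let $Q_m$ be $Q$ rounded up to this set, and let $F^{(m)}$ be the image of the uniform law under $Q_m$. Then

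$$Q_m(U_i)=X_i,\qquad\|F^{(m)}-F\|_\infty\le1/m,\qquad F^{(m)}\{1\}\ge n^{-2}.$$

Let $a_\lambda,r_\lambda$ refer to $F$. For type II take $\beta=a_\Lambda$ and $\beta_\lambda=a_{\lambda\wedge\Lambda}$. If $M(n^{-2})\le\lambda\le\Lambda$, then $0\le\beta-\beta_\lambda\le r_\lambda$ and $V((\beta-\beta_\lambda)^2)\le C\Lambda^2$. Lemma 2 and integration by parts give

$$\int(\beta-\beta_\lambda)^2dF^{(m)}\le C\lambda^{-2}+C\Lambda^2/m\le C\lambda^{-2}.$$

For $\lambda\ge\Lambda$ the integrand vanishes.

Apply Lemma 3 to $F_\theta=(1-\theta)F^{(m)}+\theta F_n$, and put $h=\psi\circ Q_m$ and $h_\lambda=\psi_\lambda\circ Q_m$. By (2) and Lemma 2, the assumptions of step 2 hold for both types, with

$$M=M((1-\theta)n^{-2}),\qquad K=C(1-\theta)^{-1/2}.$$

Since $\lambda^*\ge\Lambda$ and $F_n\le F_\theta/\theta$, the last term of (8) is at most $C(\theta n)^{-1/2}$. The left side of (8) equals $|\int\psi\,d(F_n-F^{(m)})|$. We integrate over $\theta$, using $\int_0^1M\,d\theta\le C\sqrt{\log n}$, and obtain

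$$\Big|\int\varphi\,d(\hat\mu-\mu_{F^{(m)}})\Big|\le\Xi:=C\sum_{j<J}\big(1+2^{-j/3}\sqrt{\log n}\big)Z_j+\frac{CN^*}{\sqrt n}.\tag{9}$$

The variable $\Xi$ depends neither on $\varphi$ nor on $m$, and $E\,\Xi\le Cn^{-1/2}\log n$. By Proposition 1 and (1), $D(\mu_{F^{(m)}},\mu_F)\to0$ as $m\to\infty$. Taking the supremum over type I gives $D(\hat\mu,\mu_F)\le\Xi$, which proves i).

**4) The barrier**

Let $F$ be continuous. The type II function $\varphi$ is continuous at $\mu_F$-almost every point with $t<1$. We also have $F^{(m)}((1-\delta,1))\le F((1-\delta,1))+2/m$ for every $\delta$, and the position has second moment at most one under all the laws involved. Hence

$$\int\varphi\,d\mu_{F^{(m)}}\to\int\varphi\,d\mu_F=\int r_\Lambda\,dF\le C/\sqrt n.$$

Jensen's inequality and (9) now give

$$\frac1n\sum_{i:X_i<1}|\gamma_i-a_\Lambda(X_i)|\le\int\varphi\,d\hat\mu\le\Xi+C/\sqrt n.$$

Put $k=\lceil\log n\rceil$. Let $S$ be the largest $F$-mass of an open subinterval of $(0,1)$ containing at most $k$ observations. Each $\gamma_i$ enters $\hat g(t)$ on a set of $t$ of mass at most $S$. For each $s$, the set of $t\ge s$ for which $\hat g(t)$ uses an observation not exceeding $s$ also has mass at most $S$. So does the initial interval on which $\hat g$ is set to zero. Therefore

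$$\int_{(0,1)}|\hat g-g_F|\,dF\le\frac{nS}k\Big(\Xi+\frac C{\sqrt n}\Big)+S\,V(a_\Lambda)+\int r_\Lambda\,dF+\sqrt S.$$

A binomial tail bound on quantile cells shows that $S\le Cn^{-1}\log n$ with probability at least $1-n^{-2}$. On that event the right side is at most $C\,\Xi+Cn^{-1/2}\log n$. Elsewhere the loss is at most $1+\sqrt n$. Taking expectations proves ii). ∎

### Proof of Proposition 3

QIAN (1998) shows that the uniform empirical distribution function satisfies $E\|F_n-F\|_{[p]}^p\le C_pn^{1-p}$ for $1\le p<2$. By the quantile transformation, the same bound holds for every law.

Let $Y_i=X_i+b+\sqrt{bX_i}\,\eta_i$, with independent standard normal $\eta_i$, and replace $Y_i$ by 1 if it falls outside $(0,1)$. The $Y_i$ are independent with common law $E\hat F_b$. Moreover $\hat F_b$ is the conditional expectation of their empirical distribution given the $X_i$. Jensen's inequality and $V(E\hat F_b-F)\le2B(b)$ yield

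$$E\|\hat F_b-F\|_{[p]}\le C_pn^{1/p-1}+2B(b).$$

Apply Proposition 1, use the concavity and subadditivity of $\omega$, and choose $p<2$ with $1/p<1/2+\delta$. ∎

### Proof of Proposition 4

**1) Joint law**

We use the wavelet form of Assouad's method, as NILES-WEED and BERTHET (2022) do for transport distances. For the behaviour of empirical measures under concave transport costs, see BOBKOV and LEDOUX (2020).

Take a compactly supported, continuously differentiable orthonormal wavelet. For $j_0\le j\le\log_2n$, let $e_{jk}$ now denote its normalised translates at level $j$ with support in $(0,1)$. For a suitable $j_0$ there are at least $c2^j$ of them at each level.

A sum of functions whose $j$-th term is bounded by $C2^{-j/2}$ and has Lipschitz constant $C2^{j/2}$ is Hölder of order $1/2$. Indeed $\sum_j\min(2^{-j/2},2^{j/2}u)\le C\sqrt u$. Thus $c\sum_{j,k}\pm2^{-j}e_{jk}(t)$ is of type I for every choice of signs. For joint laws $\mu,\mu'$ with time marginals $F,G$, we get

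$$D(\mu,\mu')\ge c\sum_{j,k}2^{-j}\Big|\int e_{jk}\,d(F-G)\Big|.\tag{10}$$

For signs $\sigma=(\sigma_{jk})$, let $F_\sigma$ have density $1+\kappa n^{-1/2}\sum_{j,k}\sigma_{jk}e_{jk}$ on $(0,1)$. For a small universal $\kappa$ this density is at least $1/2$. Changing one sign gives a chi-square divergence of at most $8\kappa^2/n$. The laws of the two samples are then at total variation distance at most $1/2$, provided $\kappa$ is small.

Under independent fair signs, every estimator of $\int e_{jk}\,dF_\sigma$ therefore has mean absolute error at least $c/\sqrt n$. Each level contributes at least $c/\sqrt n$ to (10), which proves i).

**2) The exponent $p=2$**

Let $F$ be uniform. The primitives of the $e_{jk}$ have the same supporting intervals as the $e_{jk}$. They are bounded by $C2^{-j/2}$ and have Lipschitz constant $C2^{j/2}$. By the remark above, $F_\sigma-F$ is Hölder of order $1/2$ with constant $C/\sqrt n$. Hence $\|F_\sigma-F\|_{[p]}\le C/\sqrt n$ for $p\ge2$. On the other hand, (10) gives $D(\mu_{F_\sigma},\mu_F)\ge cn^{-1/2}\log n$. The ratio in ii) is at least $c\sqrt{\log n}$.

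**3) IG laws**

Consider the lines $\alpha-t$ with $\alpha=1$ and $\alpha=1+n^{-1/2}$. The passage densities are $\alpha(2\pi t^3)^{-1/2}e^{-(\alpha-t)^2/(2t)}$, and their Kullback–Leibler divergence is at most $C/n$. Censoring does not increase it. The two censored laws have common mass at least $c$ in $(0,1)$, so the two losses of any function $\tilde g$ sum to at least $c/\sqrt n$. Le Cam's two-point inequality gives iii). ∎

## REFERENCES

- Anulova, S. V. (1980): "On Markov Stopping Times with a Given Distribution for a Wiener Process", *Theory Probab. Appl.*, **25**, 362-366.
- Bobkov, S. and M. Ledoux (2020): "Transport Inequalities on Euclidean Spaces for Non-Euclidean Metrics", *J. Fourier Anal. Appl.*, **26**.
- Chen, X., J. Chadam and D. Saunders (2021): "Higher-Order Regularity of the Free Boundary in the Inverse First-Passage Problem", arXiv:2112.10918.
- Chen, X., L. Cheng, J. Chadam and D. Saunders (2011): "Existence and Uniqueness of Solutions to the Inverse Boundary Crossing Problem for Diffusions", *Ann. Appl. Probab.*, **21**, 1663-1693.
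- Devroye, L. (1983): "On Arbitrarily Slow Rates of Global Convergence in Density Estimation", *Z. Wahrsch. verw. Gebiete*, **62**, 475-483.
- Dudley, R. M. (1992): "Fréchet Differentiability, p-Variation and Uniform Donsker Classes", *Ann. Probab.*, **20**, 1968-1982.
- Ekström, E. and S. Janson (2016): "The Inverse First-Passage Problem and Optimal Stopping", *Ann. Appl. Probab.*, **26**, 3154-3177. Results are numbered as in arXiv:1508.07827.
- Gür, S. and K. Pötzelberger (2021): "On the Empirical Estimator of the Boundary in Inverse First-Exit Problems", *Comput. Statist.*, **36**, 1809-1820.
- Lancaster, T. (1972): "A Stochastic Model for the Duration of a Strike", *J. Roy. Statist. Soc. A*, **135**, 257-271.
- Lee, M.-L. T. and G. A. Whitmore (2006): "Threshold Regression for Survival Analysis", *Statist. Sci.*, **21**, 501-513.
- McShane, E. J. (1934): "Extension of Range of Functions", *Bull. Amer. Math. Soc.*, **40**, 837-842.
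- Niles-Weed, J. and Q. Berthet (2022): "Minimax Estimation of Smooth Densities in Wasserstein Distance", *Ann. Statist.*, **50**, 1519-1540.
- Potiron, Y. (2021): "Approximation Convergence in the Inverse First-Passage Time Problem", arXiv:2106.11573.
- Qian, J. (1998): "The p-Variation of Partial Sum Processes and the Empirical Process", *Ann. Probab.*, **26**, 1370-1383.
- Scaillet, O. (2004): "Density Estimation Using Inverse and Reciprocal Inverse Gaussian Kernels", *J. Nonparametr. Stat.*, **16**, 217-226.
- Young, L. C. (1936): "An Inequality of the Hölder Type, Connected with Stieltjes Integration", *Acta Math.*, **67**, 251-282.
- Zucca, C. and L. Sacerdote (2009): "On the Inverse First-Passage-Time Problem for a Wiener Process", *Ann. Appl. Probab.*, **19**, 1319-1346.
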